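# The Value of Knowing the Trigger: A Sharp Bound for Dividends and Liquidation under an Omega Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a firm with spectrally negative Lévy surplus that pays dividends and may liquidate for a concave payoff. The firm is closed without compensation once its total time in distress exceeds an exponential trigger. Existing models hide the trigger from the shareholders, and we ask what it would be worth to them to know it. We prove that disclosure multiplies the value of the firm by at most $1+e$, for every surplus process, payoff, threshold and intensity. This constant cannot be lowered, even within a single Cramér–Lundberg model as the intensity varies. For a solvent firm the factor is at most $2$, and without the liquidation option it is at most the golden ratio. The proof uses a comparison with classical ruin: a known grace period is worth no more than extra capital equal to the running maximum of the surplus increments over that period. Brownian and Cramér–Lundberg examples illustrate the bounds.

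## 1. Introduction

A supervisor who tolerates an undercapitalized firm for some time must decide whether to say for how long. Shareholders who know the deadline can wait for a recovery and still sell at the last moment. Shareholders who do not know it must choose between selling early and risking everything. Omega models describe the second situation. Closure occurs when the time spent below a solvency threshold exceeds an independent exponential variable, which the firm cannot observe.

This paper measures what that secrecy costs the shareholders. We work in the model of Xu, Li, Xu and Palmowski (2026), which combines singular dividend control, a solvency floor on payments, voluntary liquidation and an Omega clock. Let $V$ be the value function of that model, and let $\widetilde V$ be the expected value when the trigger is announced at time zero. Clearly $V\le\widetilde V$. Is $\widetilde V/V$ bounded, and if so, by what?

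Dividend problems with classical ruin have been treated for spectrally negative Lévy processes by Avram et al. (2007, 2015) and Loeffen (2008). Albrecher et al. (2011) introduced the Omega mechanism. Dividends under such clocks are studied by Renaud (2019), Mata and Renaud (2024), Bodnariu et al. (2026) and Avanzi et al. (2026), and optimal stopping by Rodosthenous and Zhang (2018). In these works the hidden trigger is integrated out, which leaves a one-dimensional problem with level-dependent discounting. A disclosed trigger leads instead to the cumulative Parisian ruin of Guérin and Renaud (2017). The control problem is then two-dimensional, and we know of no general solution. Hillairet and Jiao (2015) study an insider who knows a default threshold in a portfolio problem.

Bounds on ratios of this kind go back to the prophet inequalities of Krengel and Sucheston (1977). The closest result we know is that of Alijani et al. (2020). They obtain the factor $2$ for i.i.d. rewards and an independent horizon with monotone hazard rate, and they show that no constant exists for arbitrary rewards. In our problem the rewards are dependent, and the dividend policy itself determines when the clock runs. For a deterministic surplus and a linear payoff, the pure stopping question reduces to the familiar factor $e$ between the mean of an exponential valuation and its optimal posted-price revenue; see Dhangwatnotai et al. (2015). We are not aware of an earlier bound on the value of disclosure in an Omega model.

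We obtain three results.

First, we prove that
$$V\le\widetilde V\le(1+e)V,$$
and that $1+e$ is the best constant (Theorem 6.4). It is approached only by distressed firms that are nearly indifferent between liquidating and waiting for recovery. This is the transition at which Xu et al. (2026) find a singleton liquidation set. The same sharp constant applies if the trigger stays hidden but closure pays the liquidation value.

Second, we bound the two-dimensional problem by the classical ruin problem with randomly increased capital (Theorem 4.2). Albrecher and Ivanovs (2017) showed that Poisson observation acts on an uncontrolled survival probability as a random increase of capital. Our theorem is a counterpart for optimally controlled values and deterministic grace periods. Together with a restart argument, it gives smaller constants for solvent firms and for firms that cannot liquidate.

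Third, we locate the worst-case factor of each fixed model up to an explicit error. This factor is never below $2$, however small the positive termination intensity is.

Section 2 states the two problems and Section 3 collects preliminaries. Section 4 proves the comparison with classical ruin. Section 5 treats solvent firms, and Section 6 treats distressed firms and proves the main theorem. Section 7 evaluates the bounds in two benchmark models, and Section 8 concludes. The longer auxiliary proofs are in the appendices.

## 2. The Model and the Disclosure Problem

Let $X$ be a spectrally negative Lévy process whose paths are not monotone. Denote its generator by $\mathcal L$ and its Laplace exponent by
$$\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_{(0,\infty)}\big(e^{-\theta z}-1+\theta z\mathbf 1_{\{z<1\}}\big)\,\nu(dz).$$
Let $\mathbb F$ be its augmented natural filtration, $\mathbb P_x$ its law started at $x$, and $\mathbb P=\mathbb P_0$. Put $\overline X_t=\sup_{s\le t}X_s$ and $T_a=\inf\{t\ge0:X_t\ge a\}$. We write $\mathcal E_p$ for an independent exponential time of rate $p$.

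Fix a discount rate $r>0$, a termination intensity $q>0$ and a solvency threshold $y>0$. The liquidation payoff satisfies the following condition.

> **(G)** The function $g:\mathbb R\to\mathbb R$ is non-decreasing and concave.

We assume nothing further about $g$ or $\nu$, so the setting contains that of Xu et al. (2026).

A *policy* $\pi=(D,\tau)$ consists of an $\mathbb F$-stopping time $\tau\le\infty$ and a non-decreasing, càdlàg, predictable process $D$ with $D_{0-}=0$. The controlled surplus $U=X-D$ must satisfy $\int_{[0,\infty)}\mathbf 1_{\{U_t<y\}}\,dD_t=0$. In particular,
$$D_t\le(\overline X_t-y)^+. \tag{2.1}$$
The time spent in distress is $O_t=\int_0^t\mathbf 1_{\{U_s<y\}}\,ds$. The firm is closed at $\zeta=\inf\{t:qO_t\ge\xi\}$, where the trigger $\xi$ is unit exponential and independent of $X$. Only payments made before $\zeta$ are received.

A negative liquidation payoff can always be declined, so replacing $g$ by $g^+$ changes none of the values below. We record the discounted payments of $\pi$ in the random measure
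$$m^\pi(dt)=e^{-rt}\big(\mathbf 1_{\{t<\tau\}}\,dD_t+g^+(U_t)\,\delta_\tau(dt)\big),\qquad t\in[0,\infty).$$
With a hidden trigger, the value of the firm is
$$V(x)=\sup_\pi\,\mathbb E_x\int e^{-qO_t}\,m^\pi(dt). \tag{2.2}$$
The value with a known grace period $\ell\ge0$, and its average over the trigger, are
$$v(x,\ell)=\sup_\pi\,\mathbb E_x\int\mathbf 1_{\{O_t\le\ell\}}\,m^\pi(dt),\qquad \widetilde V(x)=\int_0^\infty qe^{-q\ell}\,v(x,\ell)\,d\ell. \tag{2.3}$$

Shareholders who are told $\xi$ choose a jointly measurable family of policies $(\pi^\ell)_{\ell>0}$ and use it with $\ell=\xi/q$.

**Proposition 2.1.** *The value of the firm under disclosure is $\widetilde V(x)$.*

*Proof.* Since $t<\zeta$ is equivalent to $O_t<\xi/q$, Fubini's theorem bounds the payoff of every family by $\widetilde V(x)$. Conversely, for $\ell\in(k\delta,(k+1)\delta]$ use a $\delta$-optimal policy for $v(x,k\delta)$. As $v(x,\cdot)$ is non-decreasing, this family earns at least $e^{-q\delta}\widetilde V(x)-\delta$. Let $\delta\downarrow0$. ∎

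**Remark 2.2.** Partial disclosure, such as a warning shortly before closure, gives a value between $V$ and $\widetilde V$. Our upper bounds therefore apply to it as well.

## 3. Preliminaries on Fluctuation Identities and the Value Functions

Let $\Phi$ be the right inverse of $\psi$, and set
$$\phi=\Phi(r+q),\qquad \rho=\frac{q}{\phi\,\psi'(\phi)},\qquad \mu=\min\Big\{1+\rho,\ \frac1\rho\Big\}.$$
Convexity gives $\phi\psi'(\phi)\ge r+q$. Hence $0<\rho\le q/(r+q)<1$ and $1<\mu\le(1+\sqrt5)/2$.

The following facts are standard; see Kyprianou (2014, Chapters 3 and 8). For $p>0$, the process $e^{\Phi(p)X_t-pt}$ is a martingale, and $\overline X_{\mathcal E_p}$ is exponential with rate $\Phi(p)$ under $\mathbb P$. Moreover,
$$\mathbb E\big[e^{-pT_a}\big]=e^{-\Phi(p)a},\qquad a\ge0, \tag{3.1}$$
$$\int_0^\infty e^{-(r+q)t}\,\mathbb P(X_t\in dz)\,dt=\frac{e^{-\phi z}}{\psi'(\phi)}\,dz,\qquad z>0. \tag{3.2}$$
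The Wiener–Hopf factor is $\mathbb E\,e^{\theta(X_{\mathcal E_p}-\overline X_{\mathcal E_p})}=\frac{p}{\Phi(p)}\frac{\theta-\Phi(p)}{\psi(\theta)-p}$. Taking $p=r+q$ and $\theta\to\phi$ gives
$$q\int_0^\infty e^{-(r+q)t}\,\mathbb E\big[e^{\phi(X_t-\overline X_t)}\big]\,dt=\rho. \tag{3.3}$$
By (3.2), $\rho=\mathbb E[e^{-r\mathcal E_q};X_{\mathcal E_q}>0]$. Thus $\rho$ is the discounted probability that the surplus rises over one grace period.

Let $W^{(r)}$ be the scale function, which vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi-r)$. Put $\mathcal I(z)=q\int_0^\infty e^{-\phi u}W^{(r)}(u+z)\,du$. This function is continuous and equals $e^{\phi z}$ for $z\le0$. By Loeffen et al. (2014), see also Li and Palmowski (2018),
$$\mathbb E_x\Big[\exp\Big(-rT_a-q\int_0^{T_a}\mathbf 1_{\{X_s<y\}}\,ds\Big)\Big]=\frac{\mathcal I(x-y)}{\mathcal I(a-y)},\qquad x\le a. \tag{3.4}$$

We use two standard operations on policies, both consequences of independent increments.

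- *Conditioning.* Let $\theta$ be a deterministic time or some $T_a$. Freezing the path up to $\theta$ turns the remainder of a policy into a policy for the shifted process (compare Claisse et al., 2016). Its conditional payoff is therefore bounded by the corresponding value.
- *Pasting.* At a predictable time, such as $T_a$, one may switch to one of countably many policies driven by the later increments.

We need neither a full dynamic programming principle nor the existence of optimal policies.

**Proposition 3.1.**

(i) *The functions $V$ and $v(\cdot,\ell)$ are non-decreasing and bounded by $K(1+x^+)$, with $K$ independent of $\ell$. Also $V>0$ and $g^+\le v(\cdot,0)\le V\le\widetilde V$.*

(ii) *The function $V$ is continuous, and*
$$V(x)\ge e^{-\phi(a-x)}V(a)\quad(x\le a\le y),\qquad V(x+z)\le\mathcal I(z)V(x)\quad(x\ge y,\ z\ge0).$$

(iii) *For $x\le y$,*
$$V(x)\le\sup_\tau\mathbb E_x\Big[e^{-(r+q)\tau}g^+(X_\tau)\mathbf 1_{\{\tau<T_y\}}+e^{-(r+q)T_y}V(y)\mathbf 1_{\{T_y\le\tau\}}\Big], \tag{3.5}$$
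$$V(x)\le g^+(y)+e^{-\phi(y-x)}\big(V(y)-g^+(y)\big). \tag{3.6}$$

*Proof.* See Appendix A.

## 4. A Supersolution and the Comparison with Classical Ruin

With no grace period, the firm must stop at its first passage below $y$, where it collects $g^+$. Thus $v(\cdot,0)$ is the value of a dividend and liquidation problem with classical ruin. Let
$$V_\infty(x)=\lim_{z\downarrow x}v(z,0)$$
be its right-continuous version. Proposition 3.1 gives $V_\infty\le V$.

For $\varepsilon>0$, choose a smooth probability density $\chi$ with compact support in $(\varepsilon,2\varepsilon)$, and set $f_\varepsilon(x)=\int v(x+z,0)\chi(z)\,dz$. This function is smooth and non-decreasing, and it dominates $g^+$. It and each of its derivatives are $O(1+x^+)$.

**Lemma 4.1.** *On $[y,\infty)$ we have $f_\varepsilon'\ge1$ and $(\mathcal L-r)f_\varepsilon\le0$.*

*Proof.* See Appendix A.

**Theorem 4.2 (Grace period versus capital).** *For all $x\in\mathbb R$ and $\ell\ge0$,*
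$$v(x,\ell)\le\mathbb E\big[V_\infty\big(x+\overline X_{\ell\wedge\mathcal E_r}\big)\big]. \tag{4.1}$$
*Consequently,*
$$\widetilde V(x)\le\int_0^\infty\phi e^{-\phi z}\,V_\infty(x+z)\,dz. \tag{4.2}$$

*Proof.* Define
$$w(x,\ell)=\int_0^\infty\chi(s-\ell)\,\mathbb E\big[f_\varepsilon\big(x+\overline X_{s\wedge\mathcal E_r}\big)\big]\,ds.$$
Since $\mathbb E\overline X_{\mathcal E_r}<\infty$, the function $w$ is smooth, and it and its derivatives are $O(1+x^+)$. It is an average of the functions $f_\varepsilon(\cdot+z)$ with $z\ge0$. Hence $w\ge g^+$, and Lemma 4.1 gives
$$\partial_xw\ge1,\qquad(\mathcal L-r)w\le0\qquad\text{for }x\ge y. \tag{4.3}$$

On $\{\mathcal E_r>t\}$ we have
$$\overline X_{(s+t)\wedge\mathcal E_r}\ge X_t+\sup_{u\le s\wedge(\mathcal E_r-t)}(X_{t+u}-X_t).$$
As $f_\varepsilon$ is non-negative and non-decreasing, it follows that $w(x,\ell+t)\ge e^{-rt}\,\mathbb E\,w(x+X_t,\ell)$. Differentiating at $t=0$ gives
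$$(\mathcal L-r-\partial_\ell)w\le0\qquad\text{for all }x. \tag{4.4}$$

Fix a policy and put $S=\inf\{t:O_t>\ell\}$. For $t\le S$ consider
$$H_t=e^{-rt}w(U_t,\ell-O_t)+\int_{[0,t]}e^{-rs}\,dD_s.$$
In Itô's formula, the drift of $H$ is $e^{-rt}(\mathcal L-r-\mathbf 1_{\{U_t<y\}}\partial_\ell)w$. It is non-positive by (4.3) when $U_t\ge y$, and by (4.4) when $U_t<y$. Dividends leave the surplus in $[y,\infty)$, where $\partial_xw\ge1$, so their net contribution is also non-positive. Thus $H_{\cdot\wedge S}$ is a non-negative local supermartingale with $H_0\le w(x,\ell)$.

Since $w\ge g^+$,
$$\mathbb E_x\int_{[0,n]}\mathbf 1_{\{O_t\le\ell\}}\,m^\pi(dt)\le\mathbb E_xH_{n\wedge\tau\wedge S}\le w(x,\ell).$$
Letting $n\to\infty$ and optimizing over $\pi$, we obtain
$$v(x,\ell)\le w(x,\ell)\le\mathbb E\big[v\big(x+2\varepsilon+\overline X_{(\ell+2\varepsilon)\wedge\mathcal E_r},\,0\big)\big].$$
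Dominated convergence as $\varepsilon\downarrow0$ proves (4.1). Finally, $\overline X_{\mathcal E_q\wedge\mathcal E_r}$ is exponential with rate $\phi$, which gives (4.2). ∎

**Remark 4.3.** Equality can hold in (4.1). Suppose that $V_\infty(x)=(x-y)^+$, as for a Brownian motion with non-positive drift and $g\le0$. Because $O_t\le t$, reflection at $y$ earns at least $\mathbb E(x-y+\overline X_{\ell\wedge\mathcal E_r})^+$.

## 5. Bounds for Solvent Firms

Our second estimate uses the lack of memory of the trigger. It requires a bound, uniform over policies, on where the surplus lies while the clock runs.

**Lemma 5.1.** *For every policy, every $x$ and $\ell$, and every non-decreasing $h\ge0$,*
$$\mathbb E_x\int_0^\infty e^{-rt}h(U_t)\,\mathbf 1_{\{U_t<y,\ O_t\le\ell\}}\,dt\le\int_0^\ell e^{-rs}\,\mathbb E\,h(y+X_s-\overline X_s)\,ds.$$

*Proof.* See Appendix B.

**Proposition 5.2.** *For every $x\in\mathbb R$,*
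$$\widetilde V(x)\le V(x)+\rho V(y)+(1-\rho)g^+(y). \tag{5.1}$$

*Proof.* Fix a policy. For each $t$,
$$1=e^{-qO_t}+q\int_0^te^{-q(O_t-O_s)}\mathbf 1_{\{U_s<y\}}\,ds.$$
Multiply by $\mathbf 1_{\{O_t\le\ell\}}$ and integrate against $m^\pi(dt)$. Since $O_s\le O_t$ for $s\le t$,
$$\int\mathbf 1_{\{O_t\le\ell\}}\,m^\pi(dt)\le\int e^{-qO_t}m^\pi(dt)+q\int_0^\infty\mathbf 1_{\{U_s<y,\ O_s\le\ell\}}\int_{(s,\infty)}e^{-q(O_t-O_s)}m^\pi(dt)\,ds.$$
The innermost integral is the payoff of the remaining policy against a fresh hidden trigger. Its conditional mean given $\mathcal F_s$ is at most $e^{-rs}V(U_s)$. Lemma 5.1 with $h=V$ therefore gives
$$v(x,\ell)\le V(x)+q\int_0^\ell e^{-rs}\,\mathbb E\,V(y+X_s-\overline X_s)\,ds.$$
Integrate against $qe^{-q\ell}d\ell$, and apply (3.6) and (3.3):
$$\widetilde V(x)\le V(x)+\frac q{r+q}\,g^+(y)+\rho\big(V(y)-g^+(y)\big).$$
This implies (5.1). ∎

**Theorem 5.3.** *For $x\ge y$,*
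$$\widetilde V(x)\le\min\{2,1/\rho\}\,V(x). \tag{5.2}$$
*At the threshold,*
$$\widetilde V(y)-g^+(y)\le\mu V(y). \tag{5.3}$$

*Proof.* By (4.2) and Proposition 3.1(ii), for $x\ge y$,
$$\frac{\widetilde V(x)}{V(x)}\le\int_0^\infty\phi e^{-\phi z}\mathcal I(z)\,dz=q\phi\int_0^\infty ue^{-\phi u}W^{(r)}(u)\,du=\frac{q\phi\,\psi'(\phi)}{q^2}=\frac1\rho.$$
The factor $2$ follows from (5.1), because $g^+(y)\le V(y)\le V(x)$. At $x=y$, (5.1) also gives $\widetilde V(y)-g^+(y)\le(1+\rho)V(y)$. Together with the bound $1/\rho$, this proves (5.3). ∎

**Remark 5.4.** The best universal constant for solvent firms is at least $\sqrt2$. Take $X=\sqrt2B$ for a standard Brownian motion $B$, with $r+q=1$ and $g\equiv1$. Define $s$ by $\sinh(y-s)=1$. The function equal to $\cosh((x-s)^+)$ below $y$ and to $\sqrt2+x-y$ above $y$ is a $C^1$ supersolution for (2.2), so Itô's formula gives $V(y)\le\sqrt2$. Reflecting at $y$ and liquidating at time $\ell$ gives $\widetilde V(y)\ge1+q$. Now let $q\uparrow1$.

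## 6. Distressed Firms and the Sharp Constant

For $x<y$, the additive bound (5.1) does not control the ratio, since $V(x)$ may be far smaller than $V(y)$. We separate what the firm gains before recovery from what it gains afterwards.

### 6.1 An auxiliary stopping problem

Define
$$C(x,\ell)=\sup_{\tau\le\ell}\mathbb E_x\big[e^{-r\tau}X_\tau^+\big],\qquad\Sigma(x)=\int_0^\infty qe^{-q\ell}C(x,\ell)\,d\ell,\qquad\beta=e\phi\,\Sigma(0).$$
Here $\Sigma$ is the value of an American call whose exponential maturity is announced in advance. With a hidden maturity, as in Carr (1998), the value at zero is $\max_aae^{-\phi a}=1/(e\phi)$. So $\beta$ is the disclosure factor of this call.

**Proposition 6.1.** *We have $\Sigma(x)\le e^{\phi x}\Sigma(0)$ for all $x$. With $\rho_*=\min\{\rho,1-\rho\}$,*
$$\max\{1,e\rho\}\le\beta\le e\big(1-\tfrac23\rho_*\big). \tag{6.1}$$
*If $\rho<1/2$, then also $\beta\le1/(1-2\rho)$. If $\psi'(0+)>0$, then*
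$$\beta\le e\rho\Big(1+\frac rq\,e^{-\phi\psi'(0+)/r}\Big). \tag{6.2}$$

*Proof.* See Appendix C.

The cruder estimate $\beta\le e$ would not give the sharp constant. The point of (6.1) is that $\beta$ always falls short of $e$ by more than $\mu$ exceeds $1$.

### 6.2 The upper bound

For $x<y$, set
$$V^{\rm liq}(x)=\max_{x\le a\le y}e^{-\phi(a-x)}g^+(a),\qquad V^{\rm rec}(x)=e^{-\phi(y-x)}V(y).$$
With a hidden trigger, these are the values of liquidating at the best level in $[x,y]$ and of waiting for recovery. By Proposition 3.1, each is at most $V(x)$.

**Proposition 6.2.** *For $x<y$,*
$$\widetilde V(x)\le\beta\,V^{\rm liq}(x)+\mu\,V^{\rm rec}(x). \tag{6.3}$$

*Proof.* Fix $\ell$ and a policy, and write $T=T_y$ and $\vartheta=\tau\wedge T\wedge\ell$. Before $T$ no dividend is paid, and $O_t=t$. Conditioning at $T$ bounds the payoff in (2.3) by
$$\mathbb E_x\big[e^{-r\tau}g^+(X_\tau);\ \tau<T,\ \tau\le\ell\big]+\mathbb E_x\big[e^{-rT}v(y,\ell-T);\ T\le\tau\wedge\ell\big].$$
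Since $v(y,\cdot)\ge g^+(y)$, this is at most
$$\mathbb E_x\big[e^{-r\vartheta}g^+(X_\vartheta)\big]+\mathbb E_x\big[e^{-rT}\big(v(y,\ell-T)-g^+(y)\big);\ T\le\ell\big]. \tag{6.4}$$
The second term does not depend on the policy. By (3.1), its integral against $qe^{-q\ell}d\ell$ is $e^{-\phi(y-x)}(\widetilde V(y)-g^+(y))$. By (5.3), this is at most $\mu V^{\rm rec}(x)$.

Let $A$ be the integral against $qe^{-q\ell}d\ell$ of the supremum over policies of the first term. Note that $X_\vartheta\le y$. If $g(y)\le0$, then $A=0$. Otherwise, let $a$ attain the maximum in $V^{\rm liq}(x)$, so that $g(a)>0$. Maximality gives $g'(a-)\ge\phi g(a)$ if $a>x$, and $g'(a+)\le\phi g(a)$ if $a<y$.

*The case $a>x$.* Concavity gives $g^+(z)\le\phi g(a)(z-a+1/\phi)^+$ for all $z\le y$. By Proposition 6.1,
$$A\le\phi g(a)\,\Sigma(x-a+1/\phi)\le\beta e^{-\phi(a-x)}g(a)=\beta V^{\rm liq}(x).$$

*The case $a=x$.* Put $\lambda=g'(x+)/(\phi g(x))\in[0,1]$. Concavity gives
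$$g^+(z)\le g(x)\big[1-\lambda+\lambda\phi(z-x+1/\phi)^+\big].$$
Hence $A\le g(x)(1-\lambda+\lambda\beta)\le\beta V^{\rm liq}(x)$, because $\beta\ge1$. ∎

### 6.3 The lower bound

Let $w_0\in(0,\infty)$ be the value (2.2) at $x=y$ when $g\equiv0$. By translation invariance, it does not depend on $y$. We take
$$x=0,\qquad g(z)=\eta z,\qquad\eta=e\phi\,w_0\,e^{-\phi y}. \tag{6.5}$$
This payoff is tangent, at $z=1/\phi$, to the no-liquidation value $w_0e^{\phi(z-y)}$.

**Proposition 6.3.** *Fix $(X,r,q)$. For the problems (6.5),*
$$\liminf_{y\to\infty}\ \widetilde V(0)/V(0)\ge1+\beta.$$

*Proof.* Bounding dividends and liquidation separately gives
$$w_0\le V(y)\le w_0+\eta\big(y+1/\Phi(r)\big),$$
so $V(y)\to w_0$. Since $e\phi z\le e^{\phi z}$, we have $g^+(z)\le V(y)e^{\phi(z-y)}$. Optional stopping of $e^{\phi X_t-(r+q)t}$ in (3.5) then yields
$$V(0)\le e^{-\phi y}V(y)=(1+o(1))\,w_0e^{-\phi y}. \tag{6.6}$$

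Fix $L>0$. For $\ell\le L$, the informed firm ignores dividends. Since $O_t\le t$, this gives $v(0,\ell)\ge\eta\,C(0,\ell)$.

For $\ell>L$, it waits until $T_y$ and then follows a nearly optimal policy for $w_0$. On $\{T_y>L\}$, all payments occur when $O_t>L$. Hence
$$\int_L^\infty qe^{-q\ell}v(0,\ell)\,d\ell\ge w_0\,\mathbb E\big[e^{-(r+q)T_y};\ T_y>L\big].$$
By (3.1),
$$\mathbb E\big[e^{-(r+q)T_y};\ T_y\le L\big]\le e^Le^{-\Phi(r+q+1)y}=o(e^{-\phi y}).$$
Adding the two ranges of $\ell$,
$$\widetilde V(0)\ge w_0e^{-\phi y}\Big(e\phi\int_0^Lqe^{-q\ell}C(0,\ell)\,d\ell+1-o(1)\Big).$$
Combine this with (6.6), let $y\to\infty$, and then let $L\to\infty$. ∎

The uninformed firm in (6.5) holds two options of equal value and can use only one. The informed firm liquidates when the grace period is short and waits for recovery when it is long. It collects both values, and disclosure multiplies the first by $\beta$.

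### 6.4 The main theorem

For a model $(X,r,q)$, let $\Lambda$ be the supremum of $\widetilde V(x)/V(x)$ over $x\in\mathbb R$, $y>0$ and all $g$ satisfying (G).

**Theorem 6.4 (Sharp value of disclosure).**

(i) *In every model,*
$$\max\{2,\,1+e\rho\}\le1+\beta\le\Lambda\le\mu+\beta\le1+e-\tfrac17\min\{\rho,1-\rho\}. \tag{6.7}$$
*In particular, $V\le\widetilde V\le(1+e)V$ on $\mathbb R$.*

(ii) *Along any sequence of models, $\Lambda\to1+e$ if and only if $\rho\to1$, and $\Lambda\to2$ if $\rho\to0$. For every $X$ of bounded variation and every $r>0$, we have $\Lambda\to1+e$ as $q\to\infty$. Hence $1+e$ is the best constant.*

(iii) *If $\widetilde V(x)/V(x)\to1+e$ along a sequence of problems, then eventually $x<y$, and both $V^{\rm liq}(x)/V(x)$ and $V^{\rm rec}(x)/V(x)$ tend to $1$.*

(iv) *If $g(y)\le0$, then $\widetilde V\le\mu V\le\frac{1+\sqrt5}2V$ on $\mathbb R$.*

*Proof.* (i) The lower bounds are (6.1) and Proposition 6.3. For $x<y$, (6.3) gives $\widetilde V(x)\le(\mu+\beta)V(x)$. For $x\ge y$, the same follows from (5.2), because $\mu+\beta\ge2$.

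Next, $\mu-1=\min\{\rho,(1-\rho)/\rho\}\le\frac53\rho_*$. Indeed, $\rho\le\frac32\rho_*$ when $\rho\le\frac35$, and $(1-\rho)/\rho\le\frac53\rho_*$ when $\rho\ge\frac35$. With (6.1),
$$\mu+\beta\le1+e-\tfrac{2e-5}{3}\rho_*\le1+e-\tfrac17\rho_*.$$

(ii) If $\rho\to1$, then $\Lambda\ge1+e\rho\to1+e$. If $\rho\to0$, then $2\le\Lambda\le1+\rho+1/(1-2\rho)\to2$. If $\rho$ stays away from $0$ and $1$, then (6.7) keeps $\Lambda$ away from $1+e$. Passing to subsequences gives the equivalence.

For bounded variation, $\psi(\theta)/\theta$ and $\psi'(\theta)$ tend to the same positive drift as $\theta\to\infty$. Therefore
$$\rho=\frac q{r+q}\,\frac{\psi(\phi)}{\phi\,\psi'(\phi)}\longrightarrow1\qquad\text{as }q\to\infty.$$

(iii) By (5.2), eventually $x<y$. By (6.3), $\beta,\mu\ge1$ and $\beta+\mu\le1+e$,
$$(V-V^{\rm liq})+(V-V^{\rm rec})\le(1+e)V-\widetilde V\qquad\text{at }x.$$
Both terms on the left are non-negative, and the claim follows on dividing by $V(x)$.

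(iv) For $x<y$, use (6.3) with $V^{\rm liq}=0$. For $x\ge y$, use (5.1) and (5.2). ∎

The theorem also prices the assumption that closure pays nothing. Let $V^{\rm pay}$ be the value when the trigger is hidden, but shareholders who have not yet liquidated receive $g^+(U_\zeta)$ at closure.

**Corollary 6.5.** *We have $V\le V^{\rm pay}\le(1+e)V$, and $1+e$ is the best constant.*

*Proof.* In (2.3), a firm can reproduce the closure payment by liquidating at $\tau\wedge\inf\{t:O_t\ge\ell\}$. Thus $V^{\rm pay}\le\widetilde V$.

In (6.5), let the firm wait until $T_y$, then pay dividends, and never liquidate. This gives
$$V^{\rm pay}(0)\ge w_0e^{-\phi y}+\eta\,\mathbb E\big[e^{-r\mathcal E_q}X^+_{\mathcal E_q};\ \mathcal E_q<T_y\big].$$
By (3.2), the expectation tends to $\rho/\phi$ as $y\to\infty$. With (6.6), the lower limit of $V^{\rm pay}(0)/V(0)$ is at least $1+e\rho$. Now let $\rho\to1$. ∎

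**Remark 6.6.** Concavity cannot be weakened to log-concavity. Take the bounded, non-decreasing, log-concave payoff $g(z)=e^{-\phi(y-z)^+}$. The argument for (6.6) gives $V(0)\le(1+w_0)e^{-\phi y}$. Liquidating at time $\ell$ and using (3.2) gives $\widetilde V(0)\ge\rho\phi y\,e^{-\phi y}$. The ratio is then unbounded in $y$, in every model.

## 7. Numerical Illustrations for Benchmark Models

We evaluate the bounds for the two surplus processes of Xu et al. (2026, Section 8), with $r=0.05$ and $q=0.8$. The Brownian model has $\psi(\theta)=1.2\theta+2\theta^2$. The Cramér–Lundberg model has $\psi(\theta)=2.5\theta-\theta/(1+\theta)$.

In both, $\phi$ solves a quadratic equation, and (6.1)–(6.2) give $0\le\beta-e\rho<10^{-5}$. The bounds in the last two columns are rounded outwards.

| Model | $\phi$ | $\rho$ | $\beta$ | $\widetilde V/V$ for $x\ge y$ | Worst case $\Lambda$ |
|---|---|---|---|---|---|
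| Brownian | 0.4176 | 0.6673 | 1.814 | at most 1.50 | between 2.81 and 3.32 |
| Cramér–Lundberg | 0.4674 | 0.8408 | 2.286 | at most 1.19 | between 3.28 and 3.48 |

In the Cramér–Lundberg model, disclosure adds at most 19% to the value of a solvent insurer, whatever its threshold and concave payoff. With the same dynamics and intensity, it more than triples the value of suitably chosen distressed insurers.

## 8. Conclusion

Knowing the trigger of an Omega clock multiplies shareholder value by at most $1+e$, and this constant is sharp. In the extremal limit, the term $e$ comes from liquidating at the last moment, and the term $1$ from keeping the chance of recovery while doing so. The largest relative gains go to distressed firms at the transition between liquidating and never liquidating.

Some finer constants remain undetermined. The best constant for solvent firms lies in $[\sqrt2,2]$, and we do not claim that the golden ratio is optimal without liquidation. For a fixed model, (6.7) determines $\Lambda$ only up to the additive error $\mu-1$.

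## Appendix A. Properties of the value functions

*Proof of Proposition 3.1.* Parts (i) and (ii) follow the arguments of Xu et al. (2026, Proposition 3.3), which we repeat under our weaker assumptions.

(i) A policy for $x$, driven by the same increments, is also a policy for any $x'>x$. From $x'$ it has a smaller occupation time and a larger payment measure. This proves monotonicity.

By (2.1) and the affine bound on $g^+$, the total mass of $m^\pi$ is at most a constant times $r\int_0^\infty e^{-rt}(1+\overline X_t^+)\,dt$. The mean of this integral is at most $1+x^++1/\Phi(r)$.

Waiting until $T_{(x\vee y)+1}$ and paying one unit shows that $V>0$. Immediate liquidation gives $v(\cdot,0)\ge g^+$. The remaining inequalities follow from
$$\mathbf 1_{\{O_t=0\}}\le e^{-qO_t}=\int_0^\infty qe^{-q\ell}\mathbf 1_{\{O_t\le\ell\}}\,d\ell.$$

(ii) Wait until $T_a$ and paste a nearly optimal policy. By (3.4),
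$$V(x)\ge\frac{\mathcal I(x-y)}{\mathcal I(a-y)}\,V(a),\qquad x\le a.$$
With monotonicity this gives continuity, and for $a\le y$ it is the first stated inequality. Raising a path reduces its time in distress. Hence (3.4) shows that $\mathcal I(x-y)/\mathcal I(x-y+z)\ge1/\mathcal I(z)$ for $x\ge y$, which gives the second.

(iii) Before $T_y$ there are no dividends, by (2.1), and $O_t=t$. Conditioning at $T_y$ gives (3.5). The random variable in (3.5) is at most $g^+(y)+e^{-(r+q)T_y}(V(y)-g^+(y))$. So (3.6) follows from (3.1). ∎

*Proof of Lemma 4.1.* Write $f=v(\cdot,0)$. A firm starting below $y$ has $O_t>0$ for all $t>0$, so $f=g^+$ on $(-\infty,y)$.

Work under $\mathbb P$. Fix $t\ge0$ and put $\theta=t\wedge\inf\{s:X_s<-\varepsilon\}$. We claim that
$$f(x')\ge x'-x+\mathbb E\big[e^{-r\theta}f\big((x+X_\theta)-\big)\big],\qquad x'\ge x>y+\varepsilon. \tag{A.1}$$
Starting from $x'$, pay $x'-x$ at once and then do nothing until $\theta$. No time is spent in distress before $\theta$.

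If $x+X_\theta\le y$, liquidate. This pays $g^+(x+X_\theta)=f((x+X_\theta)-)$.

Otherwise, wait until the predictable time $\theta+\delta$. If the surplus has stayed above $y$, round it down to $\delta\mathbb Z$ and follow a $\delta$-optimal policy for that grid point. By the coupling in the proof of Proposition 3.1(i), this continuation is worth at least $f(x+X_{\theta+\delta}-\delta)-\delta$. Right-continuity of $X$ and Fatou's lemma give (A.1) as $\delta\downarrow0$.

Now apply (A.1) at $x+z$ and $x'+z$, and integrate against $\chi(z)\,dz$. Since $f$ has only countably many jumps,
$$f_\varepsilon(x')\ge x'-x+\mathbb E\big[e^{-r\theta}f_\varepsilon(x+X_\theta)\big],\qquad x'\ge x\ge y.$$
Taking $t=0$ gives $f_\varepsilon'\ge1$. Taking $x'=x$, Dynkin's formula gives
$$\mathbb E\int_0^\theta e^{-rs}(\mathcal L-r)f_\varepsilon(x+X_s)\,ds\le0.$$
The function $(\mathcal L-r)f_\varepsilon$ is continuous and $O(1+x^+)$. Divide by $t$ and let $t\downarrow0$. ∎

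## Appendix B. The surplus in distress

*Proof of Lemma 5.1.* We join together the increments of $X$ made in distress. For uncontrolled processes this is a classical device; see Bertoin (1993).

Fix $n$ and set
$$I_t=\mathbf 1_{\{U_{t-}<y\}\cup\{t>n\}},\qquad N_t=\int_{(0,t]}I_s\,dX_s,\qquad R_t=\int_0^tI_s\,ds.$$
Then $R=O$ on $[0,n]$. The stopping times $\alpha_s=\inf\{t:R_t>s\}$ satisfy $s\le\alpha_s\le s+n$ and $R_{\alpha_s}=s$.

The process $I$ is predictable with values in $\{0,1\}$. By Itô's formula, $\exp(iuN_t-\psi(iu)R_t)$ is therefore a local martingale for each $u\in\mathbb R$. It is bounded on bounded time intervals. Optional sampling at the times $\alpha_s$ shows that the right-continuous process $X'_s=N_{\alpha_s}$ has the law of $X$ under $\mathbb P$.

For any semimartingale $Y$, the Meyer–Tanaka formula shows that $Y^+-\int\mathbf 1_{\{Y_->0\}}\,dY$ is non-decreasing (Protter, 2005, Section IV.7). Take $Y=y-U$, so that $dY=dD-dX$. It follows that $(y-U)^++N$ is non-decreasing on $[0,n]$. Hence $(y-U_t)^+\ge N_u-N_t$ for $u\le t\le n$, and so
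$$U_{\alpha_s}\wedge y\le y+X'_s-\sup_{u\le s}X'_u\qquad\text{on }\{\alpha_s\le n\}.$$
The substitution $t=\alpha_s$ now gives
$$\int_0^ne^{-rt}h(U_t\wedge y)\mathbf 1_{\{O_t\le\ell\}}\,dO_t\le\int_0^\ell e^{-rs}h\Big(y+X'_s-\sup_{u\le s}X'_u\Big)\,ds.$$
Take expectations and let $n\to\infty$. ∎

## Appendix C. The auxiliary stopping problem

*Proof of Proposition 6.1.* All assertions are invariant under replacing $X$ by $\phi X$. We therefore assume $\phi=1$, so that $\psi(1)=r+q$, $\psi'(1)=q/\rho$ and $\beta=e\Sigma(0)$.

**Step 1. Dependence on the initial state.** For $x<0$, the payoff vanishes before $T_0$. Conditioning gives
$$C(x,\ell)\le\mathbb E_x\big[e^{-rT_0}C(0,\ell-T_0);\ T_0\le\ell\big].$$
Integrating in $\ell$ and using (3.1), we get $\Sigma(x)\le e^x\Sigma(0)$.

For $x>0$, start at $0$ and wait until $T_x$. Round the remaining horizon down to $\delta\mathbb Z$ and paste a $\delta$-optimal stopping rule. This gives $\Sigma(0)\ge e^{-x}e^{-q\delta}\Sigma(x)-\delta$. Let $\delta\downarrow0$.

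**Step 2. Elementary bounds.** The rule $\tau=\ell$ and (3.2) give $\Sigma(0)\ge\rho$. The rule $\tau=T_1\wedge\ell$ gives $\Sigma(0)\ge1/e$. This proves the lower bound in (6.1).

Since $z^+\le e^{\Phi(r)z-1}/\Phi(r)$, optional stopping gives $\beta\le1/\Phi(r)$. The function $\psi'$ is concave and non-negative on $[\Phi(r),1]$, so
$$q=\int_{\Phi(r)}^1\psi'(\theta)\,d\theta\ge\tfrac12\big(1-\Phi(r)\big)\psi'(1).$$
Thus $\Phi(r)\ge1-2\rho$, and $\beta\le1/(1-2\rho)$ when $\rho<1/2$.

**Step 3. An early-exercise bound.** This step adapts the early-exercise premium idea for American options (Carr et al., 1992). For $x>0$, put
$$J(x)=\gamma-rx+\int_{(0,\infty)}\big(z\mathbf 1_{\{z<1\}}-z\wedge x\big)\,\nu(dz),\qquad k(x)=r+\nu((x,\infty)).$$
Then $J(x)-J(x')=\int_x^{x'}k(z)\,dz$. So $J$ decreases strictly to $-\infty$, and its negative part $J^-$ is $O(1+x)$. Set $J=0$ on $(-\infty,0]$.

As $X$ has no positive jumps, the Meyer–Tanaka formula under $\mathbb P$ reads
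$$X_t^+=\int_0^t\mathbf 1_{\{X_{s-}>0\}}\,dX_s+\sum_{s\le t}\mathbf 1_{\{X_{s-}>0\}}X_s^-+\tfrac12L_t^0,$$
where $L^0$ is the local time at zero. Insert the Lévy–Itô decomposition. From a state $x>0$, a downward jump of size $z\ge1$ contributes $-(z\wedge x)$. A jump of size $z<1$ contributes $(z-x)^+$ beyond its martingale term.

Compensating these jumps shows that $e^{-rt}X_t^+-\int_0^te^{-rs}J(X_s)\,ds$ is a local submartingale. So is
$$e^{-rt}X_t^++\int_0^te^{-rs}J^-(X_s)\,ds.$$
On $[0,\ell]$ this process is dominated by a multiple of $1+\overline X_\ell$, so it is a true submartingale. Hence $C(0,\ell)$ is at most its mean at time $\ell$. Integrating in $\ell$ and using (3.2),
$$\Sigma(0)\le\frac{q+P_-}{\psi'(1)},\qquad P_-:=\int_0^\infty e^{-x}J^-(x)\,dx. \tag{C.1}$$
If $\psi'(0+)>0$, then $J(x)\ge\psi'(0+)-rx$ for $x>0$. This gives $P_-\le re^{-\psi'(0+)/r}$ and proves (6.2).

**Step 4. Estimating the premium.** Direct integration in the Lévy–Khintchine formula gives
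$$q=\frac{\sigma^2}2+\int_0^\infty e^{-x}J(x)\,dx,\qquad\psi'(1)-q=\frac{\sigma^2}2+\int_0^\infty ze^{-z}k(z)\,dz. \tag{C.2}$$
Put $P_+=\sigma^2/2+\int_0^\infty e^{-x}J^+(x)\,dx$. Then $P_+=q+P_-$, and (C.1) reads $\Sigma(0)\le P_+/\psi'(1)$.

If $J\le0$, then $P_+=\sigma^2/2\le\psi'(1)-q$. So $\Sigma(0)\le1-\rho$, and (6.1) holds.

Otherwise $J$ has a unique zero $a$ in $(0,\infty)$, and Tonelli's theorem gives
$$P_+=\frac{\sigma^2}2+\int_0^a(1-e^{-z})k(z)\,dz,\qquad P_-=\int_a^\infty e^{-z}k(z)\,dz.$$
The ratio $ze^{-z}/(1-e^{-z})=z/(e^z-1)$ decreases from $1$. Splitting the second integral in (C.2) at $a$ therefore yields
$$\psi'(1)-q\ge\frac a{e^a-1}P_++aP_-=\frac a{1-e^{-a}}P_+-aq.$$
Dividing by $\psi'(1)$, we obtain
$$\Sigma(0)\le(1-e^{-a})\Big(\rho+\frac{1-\rho}a\Big).$$
Hence
$$1-\Sigma(0)\ge\rho e^{-a}+(1-\rho)\Big(1-\frac{1-e^{-a}}a\Big)\ge\rho_*\Big(1-\frac{e^a-1-a}{ae^a}\Big).$$
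The last fraction is at most $1/3$, because
$$ae^a-3(e^a-1-a)=a+\sum_{n\ge2}\frac{n-3}{n!}a^n\ge\frac a{24}\big(24-12a+a^3\big)$$
and $a^3-12a\ge-16$ for $a>0$. Thus $\Sigma(0)\le1-\frac23\rho_*$, which proves (6.1). ∎
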